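# Mean Fisher criteria for orthonormal discriminant vectors: hardness for every finite exponent and constant-factor approximation for positive exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Foley–Sammon transform (FST) and the generalized Foley–Sammon transform (GFST) are two answers to the question of which $r$ orthonormal discriminant vectors are optimal. They are the two ends of one family. If a set of vectors is rated by the power mean, with exponent $p$, of its individual Fisher ratios, then FST is optimal for $p=+\infty$, and a suitable basis of the GFST subspace is optimal for $p=-\infty$. The case $p=1$ is the ratio-sum criterion. We prove that, unless P = NP, the two ends are the only tractable members of the family. When $r$ and the number of classes are unbounded, the optimum for every finite $p$ is NP-hard to approximate within some constant factor, even if the within-class scatter matrix is diagonal with entries 1 and 2. In the other direction, for every fixed $p>0$ and positive-definite within-class scatter, a new step-by-step procedure reaches a constant fraction of the optimum in polynomial time. The fraction depends only on $p$.

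*Keywords:* Feature extraction; Fisher discriminant criterion; Foley–Sammon transform; Trace ratio; Ratio sum; Schur–Horn theorem; Hardness of approximation

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $A=S_b$, $B=S_w$ | between-class and within-class scatter matrices |
| $a(\varphi)$, $b(\varphi)$ | $\varphi^TA\varphi$ and $\varphi^TB\varphi$ |
| $J(\varphi)=a(\varphi)/b(\varphi)$ | Fisher ratio of a vector |
| $M_p(\Phi)$, $J_f(\Phi)$ | mean Fisher criteria of $\Phi=(\varphi_1,\dots,\varphi_r)$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |

## 1. Introduction

Fisher's criterion selects one best discriminant vector, but it does not say which set of several vectors is best. Foley and Sammon (1975), followed by Okada and Tomita (1985) for several classes, chose the vectors one at a time. Each maximizes the Fisher ratio subject to being orthogonal to its predecessors. Liu et al. (1992) kept the sequential choice but rated each new vector together with the earlier ones.

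Guo et al. (2003) asked for a set that is optimal as a whole. Their GFST maximizes the quotient of the total between-class and within-class scatters, now called the trace ratio, and they computed it by bisection. This problem is well understood. It has no non-global local maxima (Shen et al., 2010), and fast algorithms solve it (Zhang et al., 2010; Ngo et al., 2012).

A large trace ratio can, however, be carried by a single vector while the others separate nothing. Wang et al. (2022) therefore advocated the sum of the individual Fisher ratios and optimized it by iterative methods. To our knowledge, the complexity of this problem has remained open, and no constant-factor guarantee has been proved for it.

The known hardness results for orthogonality constraints concern general quadratic objectives or many linear constraints (Lai et al., 2024, 2025), or a trace objective with nonsymmetric data (arXiv:2612.46844). Gilman et al. (2022) give optimality certificates for sums in which each vector has its own quadratic form. In discriminant analysis there are only two symmetric matrices, and every vector is rated by the same function. This is the structure that makes FST and GFST easy.

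This paper treats all power means $M_p$ of the Fisher ratios, with $r$ as part of the input and $S_w$ positive definite. An elementary observation places FST at $p=+\infty$ and GFST at $p=-\infty$. There are two main results.

1. For every fixed $p>0$, a constant fraction of the optimum can be reached in polynomial time (Theorem 5). The fraction does not depend on the dimension, on $r$, or on the condition number. The algorithm is sequential, like FST. The difference is that each step takes the vector of *least* between-class scatter that reaches a prescribed Fisher ratio.
2. For every finite $p$, approximation within some constant factor is NP-hard when the number of classes is unbounded (Theorem 10). An additive version holds for the average of any smooth, nonconstant, nondecreasing function of the Fisher ratio. If $S_w$ is a multiple of the identity, the Schur–Horn theorem describes all possible sets of ratios. Our hard instances have just two distinct eigenvalues in $S_w$.

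Section 2 defines the criteria and locates FST and GFST among them. Section 3 gives the solving method, Section 4 proves the hardness results, and Section 5 is a summary.

## 2. FST, GFST and the mean Fisher criteria

Throughout, $A$ is positive semidefinite and $B$ is positive definite, both of order $n$. Every such pair consists of the scatter matrices of some collection of classes: take common covariance $B$, and class means equal to suitable multiples of the columns of $\pm A^{1/2}$. In statements about running time the entries are rational.

**Definition 1.** A *frame* is an orthonormal set $\Phi=(\varphi_1,\dots,\varphi_r)$. Its *profile* is the list of the ratios $J(\varphi_i)$ in nonincreasing order. A sequence $t_1\ge\dots\ge t_r\ge0$ is *attainable* if some frame has $J(\varphi_i)\ge t_i$ for all $i$.

**Definition 2.** The *mean Fisher criteria* are

$$M_p(\Phi)=\Big(\frac1r\sum_{i=1}^rJ(\varphi_i)^p\Big)^{1/p},\qquad J_f(\Phi)=\frac1r\sum_{i=1}^rf(J(\varphi_i)).\tag{1}$$

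The cases $p=0,-\infty,+\infty$ are the geometric mean, the minimum and the maximum. Values at zero ratios are defined by limits.

**Theorem 1** (Horn, 1954). *Every real symmetric matrix is orthogonally similar to a matrix with constant diagonal.*

**Theorem 2.**

1. *FST has the lexicographically largest profile. In particular, it maximizes $M_{+\infty}$.*
2. *The maximum of $M_{-\infty}$ equals the GFST value $\rho=\max_\Phi \operatorname{tr}(\Phi^TA\Phi)/\operatorname{tr}(\Phi^TB\Phi)$. It is attained by a basis of any GFST subspace.*

**Proof.** (1) Let $\lambda=\max J$ and $E=\ker(A-\lambda B)$. The vectors of ratio $\lambda$ are exactly the nonzero vectors of $E$. A frame has at most $\min(r,\dim E)$ vectors in $E$, and FST has this many. If $\dim E<r$, these vectors span $E$ and the remaining ones lie in $E^\perp$. Apply induction to the restrictions of $a$ and $b$ to $E^\perp$.

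(2) Every frame satisfies $\min_iJ(\varphi_i)\le\sum a(\varphi_i)/\sum b(\varphi_i)\le\rho$. For a GFST frame, $\Phi^T(A-\rho B)\Phi$ has trace zero. By Theorem 1, a rotation of the frame makes its diagonal zero, and then all ratios equal $\rho$. □

*Note:* Neither end approximates the ratio sum. Let $d$ be a unit vector, $r\ge2$, and $\eta>0$ small.

- Take $A=dd^T$ and $B=dd^T+\eta I$. FST, the method of Liu et al. (1992), and the eigenvector basis computed by Guo et al. (2003) all contain $\pm d$, so their ratio sums are below 1. A frame with $(d^T\varphi_i)^2=1/r$ for all $i$ has ratio sum $r/(1+r\eta)$.
- Take $A=dd^T$ and $B=I-(1-\eta)dd^T$. The basis of Theorem 2(2) has ratio sum at most 2, whereas $J(d)=1/\eta$.

## 3. Solving method

### 3.1. Basic theorems

The first example above shows how FST fails: its first vector uses up between-class scatter that could have served many vectors. We shall spend as little of this scatter as possible. The following form of the rank-one decomposition of Sturm and Zhang (2003) is needed.

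**Theorem 3.** *Let $X\ne0$ be positive semidefinite, with $\operatorname{tr}((A-\tau B)X)\ge0$. Then the range of $X$ contains a unit vector $\varphi$ with $J(\varphi)\ge\tau$ and $a(\varphi)=\operatorname{tr}(AX)/\operatorname{tr}X$.*

**Proof.** Write $X=RR^T$ and $\alpha=\operatorname{tr}(AX)/\operatorname{tr}X$. The matrix $R^T(A-\alpha I)R$ has trace zero. By Theorem 1 we may assume that its diagonal is zero, so every column $x$ of $R$ has $a(x)=\alpha\|x\|^2$. The sum of $a(x)-\tau b(x)$ over the nonzero columns is nonnegative. Normalize a nonzero column whose term is nonnegative. □

**Least-scatter deflation.** Let thresholds $\tau_1\ge\dots\ge\tau_m>0$ be given. For $k=1,\dots,m$ put

$$\alpha_k=\min\{a(\varphi):\ \|\varphi\|=1,\ \varphi\perp\varphi_1,\dots,\varphi_{k-1},\ J(\varphi)\ge\tau_k\}.\tag{2}$$

Choose a unit vector $\varphi_k\perp\varphi_1,\dots,\varphi_{k-1}$ such that

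$$\max\{a(\varphi_k),\ \tau_kb(\varphi_k)\}\le1.05\,\alpha_k,\qquad J(\varphi_k)\ge\tau_k/1.05.\tag{3}$$

An exact minimizer satisfies (3), and the tolerance allows for finite precision. The procedure may stop early only if (2) is infeasible.

**Theorem 4.** *Suppose that $t_1\ge\dots\ge t_r$ is attainable, $32m\le r$, and $\tau_k\le t_{32k}/9$ for all $k\le m$. Then least-scatter deflation completes all $m$ steps.*

**Proof.** Let $x_1,\dots,x_r$ be a frame with $J(x_i)\ge t_i$, and put $a_i=a(x_i)$. For $k\le m$, let $\sigma_k>0$ be the sum of $a_1,\dots,a_{32k}$, and let $\mu_k$ be the $6k$-th smallest of these numbers.

Fix $s\ge0$. If $j\le k$ is the largest index with $\mu_j>s$, then at least $26j$ of $a_1,\dots,a_{32k}$ exceed $s$. Hence

$$\#\{j\le k:\mu_j>s\}\le\tfrac1{26}\,\#\{i\le32k:a_i>s\}.$$

Integration over $s$ gives

$$\mu_1+\dots+\mu_k\le\sigma_k/26.\tag{4}$$

We prove by induction that step $k$ is feasible and that $1.05\,\alpha_k\le\frac{13}8\mu_k$. Let $F$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_{k-1}$. The induction hypothesis, (3), (4) and the monotonicity of the thresholds give

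$$\operatorname{tr}(AF)\le\sigma_k/16,\qquad \tau_k\operatorname{tr}(BF)\le\sigma_k/16.$$

We construct two matrices with range in $\ker F$. The first has a surplus of between-class scatter, and the second has large trace and small scatter.

Let $P$ be the projection onto the span of $x_1,\dots,x_{32k}$, so that $\operatorname{tr}(AP)=\sigma_k$ and $\tau_k\operatorname{tr}(BP)\le\sigma_k/9$. Put $X_1=(I-F)P(I-F)$. The triangle inequality, applied to $\|A^{1/2}(I-F)P\|_F$ and $\|B^{1/2}(I-F)P\|_F$, gives

$$\sqrt{\operatorname{tr}(AX_1)}\ge\big(1-\tfrac14\big)\sqrt{\sigma_k},\qquad\sqrt{\tau_k\operatorname{tr}(BX_1)}\le\big(\tfrac13+\tfrac14\big)\sqrt{\sigma_k}.$$

Therefore

$$\operatorname{tr}((A-\tau_kB)X_1)\ge\tfrac{32}{81}\operatorname{tr}(AX_1)>0.\tag{5}$$

Let $L$ be spanned by the $6k$ vectors among $x_1,\dots,x_{32k}$ with the smallest $a_i$. Let $X_0$ be the projection onto $L\cap\ker F$. It is dominated by the projection onto $L$, so

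$$\operatorname{tr}X_0\ge5k,\qquad\operatorname{tr}(AX_0)\le6k\mu_k,\qquad\tau_k\operatorname{tr}(BX_0)\le\tfrac19\cdot6k\mu_k.\tag{6}$$

Put $X=X_0+cX_1$, where $c\operatorname{tr}(AX_1)=\frac9{32}\cdot6k\mu_k$. By (5) and (6), $\operatorname{tr}((A-\tau_kB)X)\ge0$. Theorem 3 shows that (2) is feasible and that

$$1.05\,\alpha_k\le1.05\cdot\tfrac{41}{32}\cdot\tfrac65\,\mu_k\le\tfrac{13}8\mu_k.\qquad\square$$

### 3.2. The approximation algorithm

Fix $p>0$ and let $\lambda=\max J$. We may assume $\lambda>0$.

1. Take a vector of ratio $\lambda$ and complete it arbitrarily to a frame of $r$ vectors.
2. For each $m\le r/64$, list the nonincreasing sequences $\tau_1,\dots,\tau_m$ with two properties:
   - they are constant on each of the index blocks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$;
   - each $9\tau_k$ is an integral power of two in $[\lambda r^{-1/p}/2,\lambda]$.
3. Run least-scatter deflation on each sequence, and complete its output to a frame of $r$ vectors.
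4. Return the best frame found.

**Theorem 5.** *For fixed $p>0$, the algorithm runs in polynomial time. Its output $\Phi$ satisfies, for every frame $\Psi$ of $r$ vectors,*

$$M_p(\Phi)\ge\big(64(1+19^p)\big)^{-1/p}M_p(\Psi).$$

**Proof.** Let $t$ be the profile of $\Psi$, and let $m$ be the number of indices $1\le k\le r/64$ with $t_{64k}\ge\lambda r^{-1/p}$. For $k\le m$, let $\hat k$ be the least power of two that is at least $k$. Let $9\tau_k$ be the largest power of two not exceeding $t_{32\hat k}$.

This sequence is on the list, and $t_{64k}/18\le\tau_k\le t_{32k}/9$. By Theorem 4 and (3), its run gives vectors with $J(\varphi_k)\ge t_{64k}/18.9$ for $k\le m$. Consequently

$$\sum_{i=1}^rt_i^p\le63\lambda^p+64\sum_{1\le k\le r/64}t_{64k}^p\le64\lambda^p+64\,(18.9)^p\sum_{k\le m}J(\varphi_k)^p.$$

Both $\lambda^p$ and the last sum are at most $rM_p(\Phi)^p$, which proves the bound. The slack between 18.9 and 19 absorbs rounding in steps 1 and 4.

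There are at most $\log_2r$ index blocks and at most $2+p^{-1}\log_2r$ threshold values. The list therefore has $O(r^{2+1/p})$ members.

By Theorem 3, problem (2) has the same value as the convex problem

$$\min\{\operatorname{tr}(AX):X\succeq0,\ \operatorname{tr}X=1,\ FX=0,\ \operatorname{tr}((A-\tau_kB)X)\ge0\},$$

and the proof of that theorem recovers a vector from $X$. Since $\alpha_k\ge\tau_k\lambda_{\min}(B)$, condition (3) permits an absolute error of $\tau_k\lambda_{\min}(B)/40$ in the objective and in the last constraint. The ellipsoid method reaches this accuracy in polynomial time (Grötschel et al., 1988).

Each new vector is rounded to a fixed polynomial number of bits and then orthogonalized exactly against the earlier ones. All numbers thus keep polynomial length. Normalization can be left implicit, because $J$ is invariant under scaling. □

*Note:* If $S_w$ is singular, Guo et al. (2003) use the denominator $S_t=S_b+S_w$ and work in its range. Theorems 4 and 5 apply to those ratios with $B=S_t$.

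## 4. Hardness results

We first encode graph colouring as the problem of splitting a space into a bounded number of orthogonal parts, each inside a prescribed subspace. We then encode all these subspaces in two scatter matrices. In Sections 4.1 and 4.2, all constants in $O(\cdot)$ are absolute.

### 4.1. From colourings to orthogonal decompositions

Two published results are used.

**Theorem 6** (Petrank, 1994; Feige et al., 2002). *There is $\gamma>0$ such that it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every assignment of three colours leaves at least a fraction $\gamma$ of the edges monochromatic.*

**Theorem 7** (Selberg; see Lubotzky, 1994, Sections 4.3–4.4). *Let $g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $g_2=g_1^T$. For every prime $q$, every unitary representation $\pi$ of $SL_2(\mathbb F_q)$ and every vector $\xi$, the distance from $\xi$ to the invariant vectors is $O(\|\pi(g_1)\xi-\xi\|+\|\pi(g_2)\xi-\xi\|)$.*

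Let $\Gamma$ consist of three disjoint copies of a graph from Theorem 6, and let $\nu$ be its number of vertices. Both cases of the theorem are preserved. In the colourable case, shifting the colours cyclically between the copies gives three colour classes of equal size.

Choose a prime $q$ with $2\nu+3\le q\le4\nu+6$. The principal series of $SL_2(\mathbb F_q)$ contains $(q-3)/2$ inequivalent irreducible unitary representations of dimension $q+1$ (Fulton and Harris, 1991, Section 5.2). They are induced from characters of the triangular subgroup. Their matrices therefore have roots of unity as nonzero entries and can be written down in time polynomial in $q$. Assign a different one, $\pi_v$, to each vertex $v$.

Regard $H=\bigoplus_v\mathbb C^{q+1}$ as a real Euclidean space of dimension $h=2(q+1)\nu$. On $H$ define the orthogonal operators

$$W_0=I,\quad W_1=\bigoplus_v\pi_v(g_1),\quad W_2=\bigoplus_v\pi_v(g_2),\quad W_3=\text{multiplication by }\sqrt{-1}.$$

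For a real function $x$ on the vertices put $D(x)=\bigoplus_vx(v)I$.

The adjacency matrix of $\Gamma$ is a sum of five permutation matrices, which can be found by bipartite matching. Thus the neighbours of each $v$ can be numbered $v_1,\dots,v_5$ so that each map $v\mapsto v_j$ is a permutation. Let $U_j$ permute the summands of $H$ so that $U_jD(x)U_j^T$ has the value $x(v_j)$ on summand $v$.

In this subsection, $X=Y+O(\delta)$ means $\|X-Y\|_F=O(\delta\sqrt h)$. Observe that $\|D(x)\|_F^2/h$ is the mean square of $x$.

**Corollary 1.** *If $X$ is symmetric and $W_jXW_j^T=X+O(\delta)$ for $j=1,2,3$, then $X=D(x)+O(\delta)$, where $x(v)$ is the normalized trace of the $v$-th diagonal block of $X$.*

**Proof.** The operator $\tilde X=(X+W_3XW_3^T)/2$ is complex-linear and Hermitian, and it equals $X+O(\delta)$. Apply Theorem 7 to conjugation by $\bigoplus\pi_v$ on the complex-linear operators. By Schur's lemma, the invariant operators are those acting as a scalar on each summand. The one nearest to $\tilde X$ is $D(x)$. □

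*Note:* This use of a spectral gap comes from the theory of quantum expanders (Harrow, 2008; Pisier, 2014). It lets three operators do the work of $\nu$ constraints, which keeps the final approximation gap constant.

**Theorem 8.** *Put $N=34h$. There are explicit orthogonal projections $G_1,\dots,G_{96}$ on $\mathbb R^N$, and integers $k_l\in\{h/3,2h/3\}$, with the following properties.*

1. *If $\Gamma$ is 3-colourable, there are orthogonal projections $Q_l$ of rank $k_l$ with $\sum Q_l=I$ and $G_lQ_l=0$.*
2. *Suppose that positive-semidefinite matrices $Q_l$ satisfy $\sum Q_l=I$, $Q_l^2=Q_l+O(\delta)$ and $G_lQ_l=O(\delta)$. Then some assignment of three colours leaves only a fraction $O(\delta^2)$ of the edges monochromatic.*

**Proof.** Consider the following equations in symmetric operators on $H$, where $c$ runs over the integers modulo 3:

$$X_0+X_1+X_2=I,\tag{7}$$

$$W_jY_cW_j^T+X_{c+1}+X_{c+2}=I\qquad(j=0,\dots,3),\tag{8}$$

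$$X_c+U_jY_cU_j^T+R_{cj}=I\qquad(j=1,\dots,5),\tag{9}$$

$$X_c+X_c'=I,\qquad Y_c+Y_c'=I.\tag{10}$$

There are 34 equations. Equation $e$ has the form $\sum_{Z\in e}K_{eZ}ZK_{eZ}^T=I$, with distinct unknowns $Z$ and orthogonal operators $K_{eZ}$. Each $X_c$ occurs 15 times, each $Y_c$ occurs 10 times, and each of the other 21 unknowns occurs once. This makes 96 occurrences.

For an unknown $Z$ occurring $d$ times, take the orthogonal $d\times d$ matrix $\omega^Z=I-\frac2d\mathbf 1\mathbf 1^T$. It has no zero entry. Index its columns by the equations containing $Z$.

For $i=1,\dots,d$, define an isometry $V_{Z,i}:H\to H^{34}=\mathbb R^N$ as follows. Its $e$-th component is $\omega^Z_{ie}K_{eZ}$ if $Z$ occurs in $e$, and is zero otherwise. The 96 labels are the pairs $l=(Z,i)$. Put

$$G_l=I-V_lV_l^T.$$

Set $k_l=2h/3$ for the primed unknowns and $k_l=h/3$ for the others.

*To prove (1):* Take a proper colouring with equal colour classes, and let $X_c=Y_c$ be the projection onto the summands of colour $c$. Then (7) and (8) hold. Equations (9) and (10) define the remaining unknowns as projections of the stated ranks.

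Put $Q_{Z,i}=V_{Z,i}ZV_{Z,i}^T$, so that $G_lQ_l=0$. Since $\omega^Z$ is orthogonal, $\sum_iQ_{Z,i}$ is block diagonal, with block $K_{eZ}ZK_{eZ}^T$ at each $e$ containing $Z$. The equations now say that $\sum Q_l=I$.

*To prove (2):* For $l=(Z,i)$ put $Z^{(i)}=V_l^TQ_lV_l$, so $0\preceq Z^{(i)}\preceq I$. We have

$$Q_l-V_lZ^{(i)}V_l^T=G_lQ_l+(I-G_l)Q_lG_l=O(\delta).$$

It follows that $(Z^{(i)})^2=Z^{(i)}+O(\delta)$. The $(e,e')$ block of $\sum Q_l=I$ gives

$$\sum_{Z\in e\cap e'}K_{eZ}\Big(\sum_i\omega^Z_{ie}\omega^Z_{ie'}Z^{(i)}\Big)K_{e'Z}^T=\mathbf 1_{e=e'}I+O(\delta).\tag{11}$$

Let $Z$ be some $X_c$ or $Y_c$, and let $e'$ be its equation in (10). The other unknown of $e'$ occurs nowhere else. Hence (11) gives $\sum_i\omega^Z_{ie}\omega^Z_{ie'}Z^{(i)}=O(\delta)$ for every $e\ne e'$ containing $Z$. Inverting $\omega^Z$, we obtain

$$\omega^Z_{ie'}Z^{(i)}=\omega^Z_{ie'}\sum_{i'}(\omega^Z_{i'e'})^2Z^{(i')}+O(\delta).$$

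Thus all the $Z^{(i)}$ agree up to $O(\delta)$. Give each unknown $Z$ the value $Z^{(1)}$. By the diagonal blocks of (11), equations (7)–(10) hold up to $O(\delta)$.

Comparing (7) with (8) gives $W_jY_cW_j^T=X_c+O(\delta)$ for $j=0,\dots,3$. By Corollary 1, both $X_c$ and $Y_c$ equal $D(x_c)+O(\delta)$, where $0\le x_c\le1$. Consequently the functions

$$x_c^2-x_c,\qquad x_0+x_1+x_2-1,\qquad v\mapsto\max\{0,\ x_c(v)+x_c(v_j)-1\}$$

have mean square $O(\delta^2)$. For the last one, take normalized traces of the diagonal blocks in (9) and use $R_{cj}\succeq0$.

By the first two bounds and Chebyshev's inequality, all but a fraction $O(\delta^2)$ of the vertices have a colour $c$ with $x_c(v)\ge3/4$. Give them such a colour, and colour the rest arbitrarily. A monochromatic edge between two vertices of the first kind makes the last function at least $1/2$. Since $\Gamma$ is regular, the claim follows. □

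### 4.2. From orthogonal decompositions to two scatter matrices

For $l=1,\dots,96$ put

$$d_l=(102+l)k_l,\qquad s_l=\frac{d_l+k_l}{d_l}=1+\frac1{102+l}.$$

The $s_l$ are distinct absolute constants in $(1,1.01)$. Since $d_l\ge N$, we may regard $G_l$ as a map into $\mathbb R^{d_l}$ by appending zero rows. Let

$$\mathbb R^n=\mathbb R^N\oplus\mathbb R^{d_1}\oplus\dots\oplus\mathbb R^{d_{96}},$$

so that $n=O(h)$. Write its vectors as $\varphi=(u,w)$ with $w=(w^1,\dots,w^{96})$. For small $\varepsilon>0$ define

$$\Pi\varphi=w,\qquad T\varphi=(\varepsilon G_lu+s_lw^l)_{l=1}^{96},$$

$$A=(T+\Pi)^T(T+\Pi),\qquad B=I+\Pi^T\Pi.\tag{12}$$

Then $\|T\|\le2$ and $0\le J\le9$. The matrix $B$ is diagonal with entries 1 and 2.

For a unit vector $\varphi$, put $y=T\varphi$ and $\beta=\|w\|^2$. Expansion gives

$$J(\varphi)=\frac{\|y+w\|^2}{1+\beta}=1+\|y\|^2-\Delta(\varphi),\qquad\Delta(\varphi)=\frac{1-2y^Tw+\beta\|y\|^2}{1+\beta}.$$

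By the Cauchy–Schwarz inequality and by completing the square, respectively,

$$\Delta(\varphi)\ge\tfrac12(1-y^Tw)^2,\qquad\Delta(\varphi)=\frac\beta{1+\beta}\Big\|y-\frac w\beta\Big\|^2\quad(\beta>0).\tag{13}$$

The sum of $\|T\varphi_i\|^2$ is the same for all orthonormal bases. So for $r=n$,

$$M_1(\Phi)=\theta-\frac1n\sum_{i=1}^n\Delta(\varphi_i),\qquad\theta=1+\frac{\|T\|_F^2}n.\tag{14}$$

**Theorem 9.** *Let $r=n$, and let $\varepsilon$ be smaller than a suitable absolute constant.*

1. *If $\Gamma$ is 3-colourable, some frame has $M_1\ge\theta-O(\varepsilon^4)$.*
2. *If some frame has $M_1\ge\theta-\varepsilon^3$, then some assignment of three colours leaves only a fraction $O(\varepsilon)$ of the edges monochromatic.*

**Proof.** *To prove (1):* Take the $Q_l$ of Theorem 8(1). They are mutually orthogonal, because they are projections with sum $I$. Let $P_l$ be the projection onto $\operatorname{range}Q_l\oplus\mathbb R^{d_l}$, so $\sum P_l=I$. Define the symmetric operators

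$$\Lambda=\sum_ls_lP_l,\qquad E(u,w)=\Big(\sum_lG_l^Tw^l,\ G_1u,\dots,G_{96}u\Big).$$

Then $T=\Pi(\Lambda+\varepsilon E)$. Also $P_lEP_l=0$, since $G_lQ_l=0$. The matrix

$$\Omega=\sum_{j\ne l}\frac{P_jEP_l}{s_l-s_j}$$

is skew-symmetric and has norm $O(1)$. For $\psi$ in the range of $P_l$,

$$P_l\Omega\psi=0,\qquad(\Lambda-s_lI)\Omega\psi=-E\psi.\tag{15}$$

The operator $\Pi^T\Pi$ preserves the range of $P_l$. This range has dimension $d_l+k_l$, and the trace of $\Pi^T\Pi$ on it is $d_l$. By Theorem 1, it has an orthonormal basis whose members $\psi$ all satisfy $\|\Pi\psi\|^2=1/s_l$.

Combine these bases and apply the orthogonal matrix $e^{\varepsilon\Omega}$. Each resulting vector has the form $\varphi=\psi+\varepsilon\Omega\psi+O(\varepsilon^2)$.

The first identity in (15) gives $\beta=1/s_l+O(\varepsilon^2)$. The second gives $(\Lambda+\varepsilon E-s_lI)\varphi=O(\varepsilon^2)$, so $y=s_lw+O(\varepsilon^2)$. By (13), $\Delta(\varphi)=O(\varepsilon^4)$. Now use (14).

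*To prove (2):* Write $\varphi_i=(u_i,w_i)$ and $\Delta_i=\Delta(\varphi_i)$, and define $y_i$ and $\beta_i$ accordingly. By (14), $\sum\Delta_i\le\varepsilon^3n$. Call $i$ *good* if $\Delta_i\le\varepsilon^2$. At most $\varepsilon n$ indices are not good.

*Step 1: labelling the vectors.* For good $i$, (13) gives $y_i^Tw_i\ge1/2$. Since $\|y_i\|\le2$, we have $\beta_i\ge1/16$, and therefore

$$\sum_l\big\|\varepsilon G_lu_i+(s_l-1/\beta_i)w_i^l\big\|^2\le17\Delta_i.\tag{16}$$

In particular $\sum_l(s_l-1/\beta_i)^2\|w_i^l\|^2=O(\varepsilon^2)$. Give $i$ the label $l$ for which $s_l$ is nearest to $1/\beta_i$. Then $1/\beta_i=s_l+O(\varepsilon)$, and $\|w_i^j\|=O(\varepsilon)$ for $j\ne l$. For small $\varepsilon$ this implies

$$\|w_i^l\|^2\ge0.9,\qquad\|u_i\|^2\le0.1.\tag{17}$$

Label the other indices arbitrarily. Let $\mathcal I_l$ be the set of indices with label $l$, and put

$$P_l=\sum_{i\in\mathcal I_l}\varphi_i\varphi_i^T,\qquad Q_l=\sum_{i\in\mathcal I_l}u_iu_i^T.$$

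The $P_l$ are projections with sum $I$. The $Q_l$ are positive semidefinite with sum $I$.

*Step 2: the $Q_l$ are nearly projections.* Let $\Pi_0,\Pi_1,\dots,\Pi_{96}$ be the projections onto the summands $\mathbb R^N,\mathbb R^{d_1},\dots,\mathbb R^{d_{96}}$. For distinct $j,l\ge1$,

$$\|\Pi_jP_l\|_F^2=\sum_{i\in\mathcal I_l}\|w_i^j\|^2=O(\varepsilon n).$$

Moreover $\Pi_lP_l\Pi_0=-\sum_{j\ne l}\Pi_lP_j\Pi_0$. Taking the top left block of $P_l^2=P_l$, we conclude that

$$\operatorname{tr}(Q_l-Q_l^2)=\sum_{j\ge1}\|\Pi_jP_l\Pi_0\|_F^2=O(\varepsilon n).\tag{18}$$

*Step 3: the products $G_lQ_l$ are small.* Fix $l$ and put

$$g=\operatorname{tr}(G_lQ_lG_l^T)=\sum_{i\in\mathcal I_l}\|G_lu_i\|^2.$$

For good $i\in\mathcal I_l$, (16) shows that the squared distance from $G_lu_i$ to the line through $w_i^l$ is at most $17\Delta_i/\varepsilon^2$. By (17),

$$\|G_lu_i\|^2\le\frac{(u_i^TG_l^Tw_i^l)^2}{0.9}+\frac{17\Delta_i}{\varepsilon^2}.$$

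Split $u_i$ as $Q_lu_i+(I-Q_l)u_i$ and use (17) again:

$$(u_i^TG_l^Tw_i^l)^2\le0.2\,\|Q_lG_l^Tw_i^l\|^2+2\|(I-Q_l)u_i\|^2.$$

Since $\sum_{i=1}^nw_i^l(w_i^l)^T=I$ and $0\preceq Q_l\preceq I$, we have

$$\sum_{i=1}^n\|Q_lG_l^Tw_i^l\|^2=\|G_lQ_l\|_F^2\le g,$$

$$\sum_{i\in\mathcal I_l}\|(I-Q_l)u_i\|^2=\operatorname{tr}\big(Q_l(I-Q_l)^2\big)\le\operatorname{tr}(Q_l-Q_l^2).$$

The indices that are not good contribute at most $\varepsilon n$ to $g$. Summing and using (18) gives $g\le\frac29g+O(\varepsilon n)$. Hence $g=O(\varepsilon n)$.

Both $\|G_lQ_l\|_F^2$ and $\|Q_l-Q_l^2\|_F^2\le\operatorname{tr}(Q_l-Q_l^2)$ are therefore $O(\varepsilon h)$. Apply Theorem 8(2) with $\delta=\sqrt\varepsilon$. □

### 4.3. Hardness of the mean Fisher criteria

**Theorem 10.**

1. *Let $f$ be nondecreasing, nonconstant and continuously differentiable on $(0,\infty)$. There is $\varepsilon_f>0$ such that it is NP-hard to approximate $\max_\Phi J_f(\Phi)$ within additive error $\varepsilon_f$.*
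2. *For every finite real $p$, there is $\varepsilon_p>0$ such that it is NP-hard to approximate $\max_\Phi M_p(\Phi)$ within a factor $1+\varepsilon_p$.*

*Both statements hold when $B$ is diagonal with entries 1 and 2, and $n=r^s$ for any fixed integer $s\ge1$.*

**Proof.** *The ratio sum with $r=n$.* Fix a rational $\varepsilon$ so small that, in Theorem 9, the term $O(\varepsilon^4)$ is at most $\varepsilon^3/2$ and the fraction $O(\varepsilon)$ is below $\gamma$. The two cases of Theorem 6 then give

$$\max M_1\ge\theta-\varepsilon^3/2\qquad\text{and}\qquad\max M_1<\theta-\varepsilon^3,$$

respectively. Round the entries of $T$ to $O(\log n)$ bits, so that every ratio changes by at most $\varepsilon^3/8$. This yields, in polynomial time, rational instances with $0\le J\le10$. Their optima in the two cases are separated by a gap of $\varepsilon^3/4$ at a known position. In the rest of the proof, $J$ and $M^*=\max M_1$ refer to these instances, and $r$ is their dimension.

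*General $f$.* Choose a rational $t_0>0$ with $f'(t_0)>0$. Replace $A$ by $t_0B+\eta A$, where $\eta>0$ is a small rational. The ratios become $t_0+\eta J$. Uniformly over the instances,

$$\max J_f=f(t_0)+\eta f'(t_0)M^*+o(\eta)\qquad(\eta\to0).\tag{19}$$

*Larger $n$.* Append $r^s-r$ coordinates, on which the between-class matrix is zero and the within-class matrix is the identity. The optimum cannot decrease. We show that it increases by at most $O(\eta^2)$, with a constant depending on $f$.

Let $(x_i,z_i)$, $i\le r$, be a frame of the enlarged space, where $z_i$ is the appended part. Put $\xi_i=\|z_i\|^2$, and let $\bar\xi$ be the mean of the $\xi_i$. With the convention $J(0)=0$, the $i$-th ratio is at most

$$(1-\xi_i/2)\,(t_0+\eta J(x_i)).$$

Since $f$ is nondecreasing and $f'>0$ near $t_0$, there is $c>0$ such that $f((1-\xi/2)t)\le f(t)-c\xi$ for all $t$ near $t_0$ and all $\xi\in[0,1]$.

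The square matrix with columns $x_i$ has singular values at most 1. Its polar decomposition therefore gives an orthonormal basis $\psi_i$ of $\mathbb R^r$ with $\sum\|x_i-\psi_i\|^2\le\sum\xi_i$. The function $J$ is bounded, and its gradient is bounded outside the ball of radius $1/2$. Hence $|J(x_i)-J(\psi_i)|=O(\|x_i-\psi_i\|)$.

The value of the frame thus exceeds the old optimum by at most $O(\eta)\bar\xi^{1/2}-c\bar\xi\le O(\eta^2)$. So (19) holds in the enlarged space as well.

Fixing $\eta$ small enough leaves a constant gap in (19), which proves (1). For (2), take $f(t)=t^p/p$, or $f(t)=\log t$ if $p=0$. Then $M_p=f^{-1}(J_f)$, and $f^{-1}$ is increasing with positive derivative near $f(t_0)$. The additive gap becomes a constant multiplicative gap. □

For $B=I$, the Schur–Horn theorem says that $t$ is attainable exactly when each partial sum $t_1+\dots+t_k$ is at most the sum of the $k$ largest eigenvalues of $A$. Once $B$ has two eigenvalues, no efficiently checkable description of this kind can be expected, even approximately.

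**Corollary 2.** *There is $\kappa>0$ such that, unless P = NP, no polynomial-time test on input $(A,B,t)$ accepts whenever $t$ is attainable and rejects whenever $(1-\kappa)t$ is not. This holds for diagonal $B$ with entries 1 and 2.*

**Proof.** Use the ratio-sum instances above. For fixed $\kappa$, there are polynomially many nonincreasing sequences of length $r$ whose entries are multiples of $\kappa$ in $[0,10]$. Test them all. The largest mean of an accepted sequence lies between $M^*-\kappa$ and $M^*/(1-\kappa)$. For small $\kappa$, this separates the two cases of Theorem 6. □

## 5. Summary

FST favours the best discriminant vector, and GFST, after a rotation within its subspace, favours the worst. Unless P = NP, these are the only power means of the Fisher ratios that can in general be optimized to arbitrary accuracy in polynomial time. Every finite exponent, including that of the ratio sum, is hard to approximate within some constant factor, already when the within-class scatter has two eigenvalues. For every positive exponent and positive-definite within-class scatter, least-scatter deflation nevertheless gives a constant-factor approximation.

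The constants in the upper and lower bounds are far apart and have not been optimized. For finite $p\le0$, only hardness is proved. The hard instances have a number of classes that grows with $r$, so the case of a fixed number of classes is not settled here.
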